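# The Price of an Unknown Precision Matrix in Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse canonical correlation analysis (CCA), unknown marginal covariances are known to leave the minimax rate unchanged when the sample is large relative to the sparsity of both directions. We determine their cost when only one direction is sparse. The data are Gaussian, the leading direction of the smaller view is $s$-sparse, and the larger view has dimension $p>n$ and covariance spectrum in a known fixed interval. Further canonical pairs are allowed below a fixed gap. If $p/n\to\gamma>1$ and $s\le n^{1-c}$, the minimax squared-sine risk is $(s/n)^{\omega+o(1)}$, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. With a known precision matrix, the rate $s\log p/n$ is attainable. When $p/n$ diverges and the complexity of the sparse class diverges, the minimax angle forms a staircase as a function of $n$. We find the exact height of each fixed step and the order of the sample size at which it occurs. We also obtain the minimax exponent for estimating the proportion of explained variance in Gaussian linear regression with unknown well-conditioned covariance and $p/n\to\gamma>1$.

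## 1. Introduction

Two sets of measurements on the same subjects often have very different sizes. A short panel of genes may be paired with hundreds of thousands of methylation probes. It is then reasonable to look for a few genes that carry the association, but less reasonable to suppose that only a few probes do.

Let $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p}$ be centered and jointly Gaussian, with covariances $\Sigma_1,\Sigma_2$ and cross-covariance $\Sigma_{12}$. Chen, Gao, Ren and Zhou (2013) based their theory of sparse CCA on the representation
$$\Sigma_{12}=\Sigma_1\Big(\sum_i\lambda_i\theta_i\eta_i^T\Big)\Sigma_2,\qquad \theta_i^T\Sigma_1\theta_j=\eta_i^T\Sigma_2\eta_j=\mathbb I\{i=j\},\tag{1}$$
with $\lambda_1>\lambda_2\ge\cdots\ge0$. They observed that treating the covariances as identity matrices, as in Witten, Tibshirani and Hastie (2009), can be inconsistent. They proposed to adjust the data by estimated precision matrices. Their error bound, proved for a single pair, contains the error of those estimates. This raises the question of what an unknown precision matrix really costs.

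Gao, Ma, Ren and Zhou (2015) showed that it costs nothing in rate when $n$ is large relative to the sparsity of both directions. Gao, Ma and Zhou (2017) obtained separate rates for the two directions under a similar condition, in the absence of residual pairs. Separate rates for dense CCA were given by Cai and Zhang (2018), for sample sizes exceeding both dimensions.

None of these results applies when $p>n$ and $\eta_1$ is diffuse. Yet if $\Omega_2=\Sigma_2^{-1}$ is known, an $s$-sparse $\theta_1$ can be estimated with squared error of order
$$\frac Kn\Big(1+\frac pn\Big),\qquad K=s\log(ep_1/s),$$
with no assumption on $\eta_1$. This paper finds what can be done when $\Omega_2$ is unknown. We assume that $2\le s\le p_1\le p$, that the spectrum of $\Sigma_2$ lies in a known interval $[w,W]$, and that $\lambda_1\ge\lambda_+>\lambda_-\ge\lambda_2$. The four constants are fixed.

*Proportional dimensions.* Suppose that $p/n\to\gamma>1$, $s\le n^{1-c}$ and $\lambda_->0$. Then the minimax squared-sine risk is $(s/n)^{\omega(\gamma)+o(1)}$, where
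$$\omega(\gamma)=\frac{\displaystyle\int_{y_0}^{1}\frac{dy}{\sqrt{y(y-y_0)(\gamma-y_0y)}}}{\displaystyle\int_{y_0}^{\sqrt\gamma}\frac{dy}{\sqrt{y(y-y_0)(\gamma-y_0y)}}},\qquad y_0=1-\frac wW.\tag{2}$$
So the nuisance parameter changes the exponent of the rate for every $\gamma>1$ and every condition number above one. For $\gamma=W/w=4$, the exponent is about $0.49$.

*Diverging dimension ratio.* Suppose that $K\to\infty$ and, for a fixed integer $k\ge1$,
$$(Kp^k)^{1/(k+1)}\ll n\ll(Kp^{k+1})^{1/(k+2)}.\tag{3}$$
Then the minimax angle converges to a constant $\psi_k$. It is the solution in $[0,\pi/4)$ of
$$\sin2\psi_k=\frac{2\lambda_+\lambda_-}{(\lambda_+^2-\lambda_-^2)\sinh(k\tau)},\qquad \tau=\log\frac{\sqrt W+\sqrt w}{\sqrt W-\sqrt w},\tag{4}$$
if the right side is less than one. Otherwise $\psi_k=\pi/2$. We also put $\psi_0=\pi/2$. Within the range (3), more data do not improve the limit. The sample is worth as much as the best polynomial approximation of $\Omega_2$ of degree $k-1$ in $\Sigma_2$.

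The closest earlier work concerns the proportion of explained variance in regression, which is $\lambda_1^2$ when $p_1=1$. Dicker (2014) estimated it at the parametric rate for $p\asymp n$ and known covariance. Verzelen and Gassiat (2018) showed that consistency can fail for unknown covariance when $p\ge n^{1+c}$. Kong and Valiant (2018) introduced polynomial approximation of the inverse covariance for this problem. They proved upper and lower sample size bounds of the form $p^{1-c/\log(1/\varepsilon)}$ for accuracy $\varepsilon$, with $c$ determined up to constant factors. Our polynomial estimator follows their idea. For their problem, our results give the exact accuracy at each step and the minimax exponent in proportional dimensions.

The main new tool is an exact score identity for rotation-invariant Gaussian mixtures (Lemma 6.1). It turns a perturbation of the canonical structure into a perturbation of pure noise coordinates, and is sharp enough to yield (2) and (4). Other ingredients have precedents. Duality between approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Polyanskiy, Suresh and Wu (2017) analyzed related linear programs by complex analysis. Our resolvent estimate is a version of the anisotropic Marchenko–Pastur law (Bai, Miao and Pan, 2007; Knowles and Yin, 2017), proved here in the form that we need.

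Section 2 specifies the model and Section 3 the estimators. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. Technical lemmas are proved in the Appendix.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^q$ norm of a random variable is $\|\cdot\|_{L^q}$, and $\|c\|$ is the total variation of a signed measure $c$. The data matrices are $\mathbf X$ and $\mathbf Y$, each with $n$ rows. Generic positive constants may depend on all quantities declared fixed, but not on $n,p,p_1,s$ or $\Sigma_1$. Limits are taken as $n\to\infty$.

## 2. The Sparse CCA Model

Fix $0<w<W$ and $0\le\lambda_-<\lambda_+<1$, and put $a=\lambda_+^2$ and $b=\lambda_-^2$. For $2\le s\le p_1\le p$, let $\mathcal F$ be the class of centered Gaussian laws of the form (1) that satisfy the following two assumptions. We write $\theta=\theta_1$.

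**Assumption A (signal).** $\|\theta\|_0\le s$, $\lambda_1\ge\lambda_+$ and $\lambda_2\le\lambda_-$.

**Assumption B (nuisance).** $\Sigma_1\succ0$ and $wI\preceq\Sigma_2\preceq WI$.

We observe $n$ independent copies of $(X,Y)$. The angle $\angle(\hat\theta,\theta)\in[0,\pi/2]$ is measured in the inner product given by $\Sigma_1$. When $\Sigma_1=I$, the loss of Chen et al. (2013) is $2\sin^2\angle(\hat\theta,\theta)$.

The direction $\theta$ is the leading generalized eigenvector, relative to $\Sigma_1$, of
$$M=\Sigma_{12}\Omega_2\Sigma_{21}=\Sigma_1\Big(\sum_i\lambda_i^2\theta_i\theta_i^T\Big)\Sigma_1\preceq\Sigma_1 .$$
We measure errors in estimating $M$ by
$$\|D\|_{(t)}=\max\{|v^TDv|:\ v^T\Sigma_1v=1,\ \|v\|_0\le t\}.$$

## 3. Methodology

We estimate $M$ without estimating $\Omega_2$, and then extract a sparse direction. The first step depends on the regime.

### 3.1. Polynomial Adjustment

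Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $\delta_k=1/\cosh(k\tau)$. Since $\cosh\tau=(W+w)/(W-w)$, the polynomial
$$P_k(\mu)=\delta_kT_k\Big(\frac{W+w-2\mu}{W-w}\Big)=1-\sum_{j=1}^kb_j\mu^j\tag{5}$$
has constant term one. It is bounded by $\delta_k$ on $[w,W]$.

Split the sample into $k+1$ equal batches, numbered $0,\dots,k$. With superscripts denoting sample covariances within batches, set
$$\hat N_j=\hat\Sigma_{12}^{(j)}\hat\Sigma_2^{(j-1)}\cdots\hat\Sigma_2^{(1)}\hat\Sigma_{21}^{(0)}.$$
This is unbiased for $N_j=\Sigma_{12}\Sigma_2^{j-1}\Sigma_{21}$. The estimator $\hat M$ is the symmetric part of $\sum_jb_j\hat N_j$.

### 3.2. Resolvent Adjustment

Fix a small $\varepsilon_0>0$. Let $\mathcal Z$ be a $1/n$-net, with $O(n^2)$ points, of $\{z\in\mathbb C:|z|\le1/\varepsilon_0,\ \operatorname{Im}z\ge\varepsilon_0\}$. Put $\nu_n=\sqrt{(K+\log n)/n}$.

1. For $z\in\mathcal Z$, compute
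$$R_z=(\mathbf Y\mathbf Y^T/n-z)^{-1},\qquad \hat u_z=-n/\operatorname{tr}R_z,\qquad \hat F_z=\hat\Sigma_1+\hat u_z\mathbf X^TR_z\mathbf X/n .$$
2. Choose $\alpha\in\mathbb C^{\mathcal Z}$ to minimize the convex function
$$\Phi(\alpha)=\max_{w\le\mu\le W}\Big|1-\operatorname{Re}\sum_z\frac{\alpha_z\mu}{\mu-\hat u_z}\Big|+\nu_n\sum_z|\alpha_z| .$$
3. Return $\hat M=\operatorname{Re}\sum_z\alpha_z\hat F_z$.

The matrix $\hat F_z$ estimates $\Sigma_{12}(\Sigma_2-u)^{-1}\Sigma_{21}$ at $u=\hat u_z$. Step 2 extrapolates these values to $u=0$.

### 3.3. Extracting the Direction

Fix an integer $L\ge1$. For $\ell\le L+1$, let $\rho_\ell$ be the maximum of $v^T\hat Mv/v^T\hat\Sigma_1v$ over $\|v\|_0\le\ell s$. Choose $\ell\le L$ to minimize $\rho_{\ell+1}-\rho_\ell$, and let $\hat\theta$ attain $\rho_\ell$.

**Remark 3.1.** For $s=p_1$ this is an ordinary generalized eigenvalue problem. For smaller $s$ it is a search over supports, and we make no claim of computational efficiency.

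## 4. Statistical Properties and Optimality

We call the following condition the proportional regime.

**(P)** $p/n\to\gamma\in(1,\infty)$, and $s\le n^{1-c_0}$ for a fixed $c_0>0$.

### 4.1. Convergence Rates

We start with two benchmarks.

**Proposition 4.1.** If $\Sigma_2$ is known, or if $\lambda_-=0$, there is an estimator with
$$\sup_{\mathcal F}\mathbb E\sin^2\angle(\hat\theta,\theta)\le C\,\frac Kn\Big(1+\frac pn\Big).$$

**Theorem 4.1.** Fix $\varepsilon>0$.

(i) Under (P), the resolvent adjustment with $L=1$ and a sufficiently small $\varepsilon_0$ satisfies, for all large $n$,
$$\sup_{\mathcal F}\mathbb E\sin^2\angle(\hat\theta,\theta)\le(s/n)^{\omega(\gamma)-\varepsilon}.$$

(ii) Fix $k\ge1$. If $n\le p$ and $Kp^k=o(n^{k+1})$, the polynomial adjustment with a sufficiently large fixed $L$ satisfies
$$\sup_{\mathcal F}\mathbb P\{\angle(\hat\theta,\theta)>\psi_k+\varepsilon\}\to0 .$$

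### 4.2. Minimax Lower Bound

**Theorem 4.2.** Fix $\varepsilon>0$. The following bounds hold even if $\Sigma_1=I$ is known.

(i) Under (P), if $\lambda_->0$, then for all large $n$,
$$\inf_{\hat\theta}\sup_{\mathcal F}\mathbb E\sin^2\angle(\hat\theta,\theta)\ge(s/n)^{\omega(\gamma)+\varepsilon}.$$

(ii) Fix $k\ge0$. If $K\to\infty$ and $n^{k+2}=o(Kp^{k+1})$, then
$$\inf_{\hat\theta}\sup_{\mathcal F}\mathbb P\{\angle(\hat\theta,\theta)\ge\psi_k-\varepsilon\}\to1 .$$

Together the two theorems give the minimax exponent (2) and the minimax angle (4). By Proposition 4.1, the deterioration requires both an unknown covariance and residual canonical pairs. It therefore does not appear in the single-pair model.

The case $k=1$ uses no information about $\Sigma_2$. Thus ignoring $\Sigma_2$ is asymptotically minimax for $(Kp)^{1/2}\ll n\ll(Kp^2)^{1/3}$.

The same arguments apply to explained variance.

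**Corollary 4.1.** Let $p_1=1$, and consider the Gaussian laws that satisfy Assumption B and $\lambda_1\ge\lambda_+$. Put $R^2=\lambda_1^2$.

(i) If $p/n\to\gamma\in(1,\infty)$, then $\inf\sup\mathbb E(\hat R^2-R^2)^2=n^{-\omega(\gamma)+o(1)}$.

(ii) Fix $k\ge1$ with $a(1+\delta_k)<1-\delta_k$, and let $p^{k/(k+1)}\ll n\ll p^{(k+1)/(k+2)}$. Some estimator has $|\hat R^2/R^2-1|\le\delta_k+o_P(1)$ uniformly. For every estimator, the supremum of $\mathbb P\{|\hat R^2/R^2-1|\ge\delta_k\}$ is at least $1/2-o(1)$.

Finally, moderate sparsity of the second direction does not restore consistency.

**Corollary 4.2.** Let $\lambda_->0$, and add the restriction $\|\eta_1\|_0\le s_2$ to $\mathcal F$, where $s_2\le p$. If $n\le s_2^{1-c}$ for a fixed $c>0$, no estimator of $\theta$ is uniformly consistent, even for $s=2$.

For example, take $s=2$, $s_2\asymp n^{1.1}$ and $p\asymp n^{1.9}$. Then $\theta$ is consistently estimable when $\Omega_2$ is known, and is not when $\Omega_2$ is unknown.

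**Remark 4.1.** We do not treat the windows between consecutive steps in (3), or the case in which $k$ diverges. The factors $n^{o(1)}$ in the proportional regime are not determined.

## 5. Proof of the Upper Bounds

### 5.1. Preparatory Lemmas

The first two lemmas control the random errors and are proved in the Appendix. They also hold for $s=p_1=1$.

**Lemma 5.1.** Fix $k$ and $L$. If $t\ge1$ and $K+t\le n/C$, then with probability at least $1-Ce^{-t}$, for all $j\le k$,
$$\|\hat\Sigma_1-\Sigma_1\|_{(Ls+s)}\le C\sqrt{\frac{K+t}n},\qquad\|\hat N_j-N_j\|_{(Ls+s)}\le C\sqrt{\frac{K+t}n}\Big(1+\frac pn\Big)^{j/2}.$$

**Lemma 5.2.** Assume (P), and fix $\gamma'>\gamma$ and $\kappa>0$. For sufficiently small fixed $\varepsilon_0$, the following hold with probability $1-O(1/n)$.

(a) For every $z\in\mathcal Z$, $\|\hat F_z-\Sigma_{12}(\Sigma_2-\hat u_z)^{-1}\Sigma_{21}\|_{(2s)}\le C\nu_n$.

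(b) Every $u$ with $|u-W|=W\sqrt{\gamma'}$ and $\operatorname{Im}u\ge\kappa$ is within $C\nu_n$ of some $\hat u_z$.

Put $\delta_*=(a-b)/(a+b)$. For $0\le\delta<\delta_*$, define $\psi(\delta)\in[0,\pi/4)$ by
$$\sin2\psi(\delta)=\frac{2\delta\sqrt{ab}}{(a-b)\sqrt{1-\delta^2}}.\tag{6}$$
Then $\psi_k=\psi(\delta_k)$ if $\delta_k<\delta_*$, and $\psi_k=\pi/2$ otherwise.

**Lemma 5.3.** For a symmetric matrix $N$, suppose that $e=\|\hat M-N\|_{(Ls+s)}+\|\hat\Sigma_1-\Sigma_1\|_{(Ls+s)}\le1/2$.

(a) If $N=\beta M$ with $C^{-1}\le\beta\le C$, and $L=1$, then $\sin\angle(\hat\theta,\theta)\le Ce$.

(b) If $(1-\delta)M\preceq N\preceq(1+\delta)M$ for a fixed $\delta<\delta_*$, then $\angle(\hat\theta,\theta)\le\psi(\delta)+C\sqrt{e+1/L}$, where $C$ does not depend on $L$.

*Proof.* We use $\Sigma_1$-orthonormal coordinates on the plane spanned by $\theta$ and $\hat\theta$, and normalize $\hat\theta$. On this plane $M=\operatorname{diag}(a',b')$, with $a'\ge a$ and $b'\le b$.

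(a) Let $\varphi=\angle(\hat\theta,\theta)$ and $D=\hat M-N-\rho_1(\hat\Sigma_1-\Sigma_1)$. The quadratic form of $\hat M-\rho_1\hat\Sigma_1$ is zero at $\hat\theta$ and nonpositive at $\theta$. Hence
$$\beta(a-b)\sin^2\varphi\le\hat\theta^TD\hat\theta-\theta^TD\theta\le2\|D\|_{(2s)}\sin\varphi\le Ce\sin\varphi .$$

(b) The numbers $\rho_\ell$ are bounded, so the selected increment is at most $C/L$. Every vector in the plane is $(\ell+1)s$-sparse. Therefore $\hat\theta$ maximizes the Rayleigh quotient of $N$ on the plane up to $C(e+1/L)$. The eigengap of $N$ on the plane is at least $(1-\delta)a-(1+\delta)b>0$. It follows that $\hat\theta$ is within angle $C\sqrt{e+1/L}$ of the leading eigenvector $v$ of this restriction.

Let $v'$ be the other eigenvector, and let $\varphi=\angle(v,\theta)$. As in Wielandt's inequality,
$$|v^TMv'|^2=|v^T(M-N)v'|^2\le\delta^2(v^TMv)(v'^TMv').$$
With $x=(a'-b')\sin\varphi\cos\varphi$, this reads $x^2\le\delta^2(a'b'+x^2)$. Thus $\sin2\varphi\le\sin2\psi(\delta)<1$. The same bound holds along the segment from $M$ to $N$. The leading eigenvector varies continuously on that segment, so $\varphi$ never reaches $\pi/4$. Hence $\varphi\le\psi(\delta)$. ∎

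The exponent (2) is a harmonic measure.

**Lemma 5.4.** Let $h$ be harmonic on $\{|u-W|<W\sqrt\gamma\}\setminus[w,W]$, with boundary values $1$ on the circle and $0$ on the slit. Then $h(0)=\omega(\gamma)$.

*Proof.* The change of variable $t=(W-u)/(W\sqrt\gamma)$ gives the unit disk slit along $[0,r]$, where $r=y_0/\sqrt\gamma$. The point $u=0$ becomes $t=\gamma^{-1/2}$.

The differential $dt/\sqrt{t(t-r)(1-rt)}$ is single-valued on this domain. It is purely imaginary along the slit. It is also purely imaginary along the circle, where $t(t-r)(1-rt)=t^2|1-rt|^2$. The real part of its integral from $r$ is therefore single-valued, zero on the slit and constant on the circle. Normalize it by its value at $t=1$ and substitute $y=\sqrt\gamma\,t$. ∎

### 5.2. Proof of Theorem 4.1 and Proposition 4.1

*Part (i).* We work on the events of Lemma 5.2 and of Lemma 5.1 with $t=\log n$. By Lemma 5.2(a) and $M\preceq\Sigma_1$,
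$$\|\hat M-M\|_{(2s)}\le C\min_\alpha\Phi(\alpha).$$
For a real signed measure $c$ on $[w,W]$, let $f_c(u)=\int\mu(\mu-u)^{-1}dc(\mu)$. Write the first term of $\Phi$ as a maximum over $\|c\|\le1$. The minimax theorem then gives
$$\min_\alpha\Phi(\alpha)=\max\{f_c(0):\ \|c\|\le1,\ |f_c(\hat u_z)|\le\nu_n\text{ for all }z\in\mathcal Z\}.$$
Take a feasible $c$. By Lemma 5.2(b) and conjugate symmetry, $|f_c|\le C\nu_n$ on the circle $|u-W|=W\sqrt{\gamma'}$, except on the two short arcs where $|\operatorname{Im}u|<\kappa$.

Let $h$ be the function of Lemma 5.4 for $\gamma'$. Let $h_0$ be the harmonic measure of the two short arcs in the unslit disk. The region $\{h>\kappa\}$ stays a fixed distance from the slit, so $|f_c|\le C$ there. On its boundary, apart from four points,
$$\log|f_c|\le\log C+(h-\kappa-h_0)\log\nu_n .$$
Indeed, the coefficient of $\log\nu_n$ is at most one on the long arcs and at most zero elsewhere. Since $\log|f_c|$ is subharmonic and bounded above, the inequality also holds at $u=0$. Thus
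$$\|\hat M-M\|_{(2s)}\le C\nu_n^{\,\omega(\gamma')-\kappa-h_0(0)}.\tag{7}$$
The exponent tends to $\omega(\gamma)$ as $\kappa\downarrow0$ and $\gamma'\downarrow\gamma$. Under (P), $\nu_n^2=(s/n)^{1+o(1)}$. Lemma 5.3(a) finishes the proof, since the exceptional events contribute $O(1/n)$ to the risk.

*Part (ii).* We may assume $\delta_k<\delta_*$. By (5), $N=\sum_jb_jN_j$ satisfies
$$(1-\delta_k)M\preceq N\preceq(1+\delta_k)M.\tag{8}$$
Lemma 5.1 gives $e=o_P(1)$ uniformly over $\mathcal F$. Apply Lemma 5.3(b).

*Proposition 4.1.* If $\Sigma_2$ is known, replace $Y$ by $\Omega_2^{1/2}Y$, so that $N_1=M$. If $\lambda_-=0$, then $N_1=\|\Sigma_2\eta_1\|^2M$, and the factor lies in $[w,W]$. In either case use the symmetric part of $\hat N_1$, apply Lemmas 5.1 and 5.3(a), and integrate over $t$. The claim is trivial when $K$ exceeds a fixed multiple of $n$. ∎

## 6. Proof of the Lower Bounds

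### 6.1. Construction of the Priors

Choose finitely many nodes $\mu_l\in[w,W]$. For each node, let $V_l\succeq0$ be a $p_1\times p_1$ matrix supported on the first $d$ coordinates, and let $Z_l\sim N(0,I_d)$, padded with zeros where needed. Assume $\sum_lV_l\preceq(1-\sigma^2)I$ for a fixed $\sigma>0$. With an independent $\zeta\sim N(0,I_{p_1})$, put
$$X=\sum_lV_l^{1/2}Z_l+\Big(I-\sum_lV_l\Big)^{1/2}\zeta .$$
Let $Y^0\in\mathbb R^p$ consist of the independent blocks $\sqrt{\mu_l}Z_l\in\mathbb R^d$ and of further independent Gaussian coordinates with variances in $[w,W]$. We call the latter coordinates *idle*. Finally let $Y=OY^0$, where $O$ is a Haar orthogonal matrix shared by all $n$ observations.

For every $O$, Assumption B holds, $\Sigma_1=I$ and $M=\sum_lV_l$. Under the mixture, the law of $\mathbf Y$ given $\mathbf X$ and $G=\mathbf Y\mathbf Y^T$ does not depend on the $V_l$.

Write $r_\mu(z)=\mu z/(1-\mu z)$, and let $G_0$ be the contribution of the idle columns to $G$. We say that an $n\times n$ matrix $A$, computed from the idle columns, has *symbol* $f$ if
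$$\mathbb E\big[Ae^{i\operatorname{tr}(TG_0)}\big]=f(2iT)\,\mathbb Ee^{i\operatorname{tr}(TG_0)}\quad\text{for all real symmetric }T.$$
If $\sqrt\mu\,g$ is an idle column, then $gg^T-I$ has symbol $r_\mu$, by a Gaussian integral. Symbols are linear in $A$. By independence, they multiply over factors that use disjoint sets of columns.

**Lemma 6.1 (score identity).** Suppose that $V_l(t)=V_l(0)+tc_l\Delta$ is admissible for $0\le t\le1$, with $c_l$ real and $\Delta$ symmetric. Let $Q_t$ be the resulting mixture law. Let $A$ be a real matrix, polynomial in the idle columns, with symbol $\sum_lc_lr_{\mu_l}$. Put
$$\Psi=\frac1{2\sigma^2}\operatorname{tr}\Big(A\big(\mathbf E\Delta\mathbf E^T-(\operatorname{tr}\Delta)I_n\big)\Big),$$
where $\mathbf E$ is an independent $n\times p_1$ standard Gaussian matrix. Then, for every event $\mathcal E$ and every $q\ge2$,
$$|Q_1(\mathcal E)-Q_0(\mathcal E)|\le\sigma^{-2}\|\Delta\|_F\,(\mathbb E\|A\|_F^2)^{1/2},\tag{9}$$
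$$|Q_1(\mathcal E)^{1/q}-Q_0(\mathcal E)^{1/q}|\le\|\Psi\|_{L^q}/q.\tag{10}$$

*Proof.* Let $\chi_t(T,B)=\mathbb E_t\exp\{i\operatorname{tr}(TG)+i\operatorname{tr}(B^T\mathbf X)\}$. The rows can be rotated to make $T$ diagonal. For a standard normal $Z$,
$$\mathbb Ee^{ixZ^2+iyZ}=(1-2ix)^{-1/2}\exp\{-y^2/(2-4ix)\}.$$
Applying this formula coordinatewise gives
$$\chi_t(T,B)=\mathbb Ee^{i\operatorname{tr}(TG)}\cdot\exp\Big\{-\frac12\|B\|_F^2-\frac12\sum_l\operatorname{tr}\big(r_{\mu_l}(2iT)BV_l(t)B^T\big)\Big\}.$$
With $f=\sum_lc_lr_{\mu_l}$, we obtain
$$\partial_t\chi_t=-\tfrac12\operatorname{tr}\big(f(2iT)B\Delta B^T\big)\chi_t .$$

We may write $\mathbf X=\mathbf X'_t+\sigma\mathbf E$, where $\mathbf E$, the idle columns and all remaining variables form three independent groups. Moreover,
$$\mathbb E\big[(\mathbf E\Delta\mathbf E^T-(\operatorname{tr}\Delta)I)e^{i\sigma\operatorname{tr}(B^T\mathbf E)}\big]=-\sigma^2B\Delta B^T\,\mathbb Ee^{i\sigma\operatorname{tr}(B^T\mathbf E)}.$$
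Hence $\partial_t\chi_t=\mathbb E_t[\Psi\exp\{i\operatorname{tr}(TG)+i\operatorname{tr}(B^T\mathbf X)\}]$.

Let $\phi(\mathbf X,G)\in[0,1]$ be the conditional probability of $\mathcal E$, which does not depend on $t$. Uniqueness of Fourier transforms of finite signed measures gives
$$Q_t(\mathcal E)-Q_0(\mathcal E)=\int_0^t\mathbb E_{t'}[\Psi\phi]\,dt'.$$
The law of $\Psi$ does not depend on $t'$, and $\mathbb E[\Psi^2\mid A]\le\sigma^{-4}\|\Delta\|_F^2\|A\|_F^2$. This proves (9). Hölder's inequality gives $|\partial_tQ_t(\mathcal E)|\le\|\Psi\|_{L^q}Q_t(\mathcal E)^{1-1/q}$, and integration proves (10). ∎

### 6.2. Proof of Theorem 4.2(i)

We need two further lemmas. The first is proved in the Appendix.

**Lemma 6.2.** Let $g_1,\dots,g_{p_0}$ be independent $N(0,I_n)$ vectors. Let $U_j$ be the average of $(g_{i_1}g_{i_1}^T-I)\cdots(g_{i_j}g_{i_j}^T-I)$ over ordered tuples of distinct indices. Then
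$$\mathbb E\|U_j\|_F^2\le\frac{n(n+2)\cdots(n+2j)}{p_0(p_0-1)\cdots(p_0-j+1)}.$$

**Lemma 6.3.** Fix $\gamma'>1$ and write $y=1-\mu/W$. There is $c_1>0$ such that, for all small $\nu>0$ and all $J\ge1$, some signed measure $c$ on $[w,W]$ with at most $J+2$ atoms satisfies $\|c\|\le1$ and
$$\int dc=c_1\nu^{\omega(\gamma')},\qquad\Big|\int(1-y)y^{j-1}dc\Big|\le\nu\gamma'^{(j-1)/2}\quad(1\le j\le J).$$

*Proof.* We use the coordinate $t=y/\sqrt{\gamma'}$ of Lemma 5.4, and put $x=\gamma'^{-1/2}$. Let $g$ map the slit disk conformally onto an annulus $\varrho<|g|<1$, taking the unit circle to itself. Then $|g|=\varrho^{1-h}$.

Put $f=(\varrho/g)^m$ with $m=\lceil\log\nu/\log\varrho\rceil$. Then $|f|\le1$ everywhere, $|f|\le\nu$ on the unit circle, and $|f(x)|\ge(\varrho\nu)^{\omega(\gamma')}$.

For $P$ analytic near $[0,r]$, let $\Lambda(P)=(2\pi i)^{-1}\oint Pf\,dt$, over a small contour around the slit. Shrinking the contour shows that $|\Lambda(P)|\le\max_{[0,r]}|P|$. Expanding it to the unit circle gives
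$$|\Lambda(t^j)|\le\nu\quad(j\ge0),\qquad\Big|\Lambda\Big(\frac1{x-t}\Big)\Big|\ge|f(x)|-\frac\nu{1-x}.$$
Multiply $f$ by a unimodular constant so that the last functional value is positive.

Consider $\operatorname{Re}\Lambda$ on the real span of $1,t,\dots,t^{J-1}$ and $(x-t)^{-1}$. By the Hahn–Banach and Carathéodory theorems, it is represented by a signed measure $\tilde c$ on $[0,r]$ with at most $J+2$ atoms and $\|\tilde c\|\le1$.

Set $dc=(w/W)(1-y)^{-1}d\tilde c$. Since $1-y\ge w/W$, we have $\|c\|\le1$, and the moment bounds hold. Since $(1-y)^{-1}=x/(x-t)$ and $\omega(\gamma')<1$, the total mass is at least $c_1\nu^{\omega(\gamma')}$. Scale $c$ down to obtain equality. ∎

**Step 1: The hypotheses.** Fix $1<\gamma'<\gamma''<\gamma$. Apply Lemma 6.3 with $J=\lceil4\log n/\log\gamma''\rceil$ and $\nu=c_2\sqrt{s/n}$, for a small constant $c_2$. Denote the atoms by $\mu_l$, their weights by $c_l$, and the total mass by $m_0$. Choose a probability vector $\pi$ with $\pi_l\ge|c_l|$.

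Take $d=s$ and $M_0=\operatorname{diag}(a,b,\dots,b)$ on the first $d$ coordinates. Let $\xi$ have entries $\pm(s-1)^{-1/2}$ in coordinates $2,\dots,s$, and zeros elsewhere. Define
$$\Delta_\xi=b(e_1\xi^T+\xi e_1^T),\qquad V_l=\pi_lM_0+c_l\Delta_\xi .$$
These matrices are positive semidefinite because $\pm\Delta_\xi\preceq M_0$. Their sum is $M=M_0+m_0\Delta_\xi$. Its first eigenvalue lies in $[a,a+m_0b]$, and its second is at most $b$. The leading eigenvector is
$$\theta_\xi=e_1\cos\varphi+\xi\sin\varphi,\qquad\tan2\varphi=\frac{2m_0b}{a-b}.$$
Since $m_0\to0$, these laws belong to $\mathcal F$ for large $n$, and $\sigma^2=(1-a)/2$ is admissible.

**Step 2: Neighboring hypotheses are close.** For each node, reserve one idle column $\sqrt{\mu_l}\,g'_l$. Give the remaining $p_0=p-O(s\log n)$ idle columns variance $W$, and form $U_j$ from their standardized versions. The symbol of $U_j$ is $r_W^j$.

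A direct calculation gives $r_\mu=(1-y)r_W-y\,r_Wr_\mu$. Iterating,
$$r_\mu=\sum_{j=1}^J(1-y)(-y)^{j-1}r_W^j+(-y)^Jr_W^Jr_\mu .$$
Thus $\sum_lc_lr_{\mu_l}$ is the symbol of
$$A=\sum_{j=1}^J\Big(\int(1-y)(-y)^{j-1}dc\Big)U_j+\sum_lc_l(-y_l)^JU_J(g'_lg_l'^T-I).$$
For large $n$, Lemma 6.2 gives $\mathbb E\|U_j\|_F^2\le n\gamma''^{-j}$ for all $j\le J$. Also $\mathbb E(gg^T-I)^2=(n+1)I$. Therefore
$$(\mathbb E\|A\|_F^2)^{1/2}\le\nu\sqrt n\sum_{j\ge1}(\gamma'/\gamma'')^{j/2}+(n+1)\gamma''^{-J/2}\le Cc_2\sqrt s+2/n .$$
If $\xi$ and $\xi'$ differ in one sign, then $\|\Delta_\xi-\Delta_{\xi'}\|_F\le4/\sqrt s$. By (9), their mixture laws are within total variation distance $1/2$ when $c_2$ is small.

**Step 3: Testing.** Normalize $\hat\theta$ to have unit length and a nonnegative first coordinate, and use its signs to estimate $\xi$. Under the uniform prior, each sign is wrong with probability at least $1/4$, as in Assouad's lemma.

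If a fraction $F$ of the signs is wrong, then $\|\hat\theta-\theta_\xi\|^2\ge F\sin^2\varphi$. We also have $\|\hat\theta+\theta_\xi\|\ge\cos\varphi$. The Bayes risk is therefore at least
$$c\sin^2\varphi\ge c'(s/n)^{\omega(\gamma')}.$$
Let $\gamma'\uparrow\gamma$ and use the continuity of $\omega$. ∎

### 6.3. Proof of Theorem 4.2(ii)

Write $\delta=\delta_k$, so that $\delta=1$ when $k=0$. Since $K\le p$, the hypothesis implies $n=o(p)$.

**Step 1: Nodes and weights.** For $k\ge1$, let $\mu_0<\cdots<\mu_k$ be the points of $[w,W]$ at which $P_k(\mu_l)=(-1)^l\delta$. For $k=0$, take $\mu_0=w$. Put
$$c_l=\prod_{m\ne l}\frac{\mu_m}{\mu_m-\mu_l}.$$
Lagrange interpolation gives $\sum_lc_lP(\mu_l)=P(0)$ whenever $\deg P\le k$. The sign of $c_l$ is $(-1)^l$, so $\sum_lc_l=1$ and $\sum_l|c_l|=1/\delta$. The negative weights thus have total size $(1-\delta)/(2\delta)$. Choose a probability vector $\pi$ with $-c_l\le\pi_l(1-\delta)/(2\delta)$ for all $l$.

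We claim that
$$\sum_lc_lr_{\mu_l}=(-1)^k\prod_lr_{\mu_l}.\tag{11}$$
The left side vanishes to order $k+1$ at zero, because $\sum_lc_l\mu_l^j=0$ for $1\le j\le k$. Over the denominator $\prod_l(1-\mu_lz)$, its numerator has degree at most $k+1$. So the two sides are proportional, and letting $z\to\infty$ identifies the constant.

**Step 2: The hypotheses.** Put $p_0=\lfloor p/(2k+2)\rfloor$, $d=\min(p_1,p_0)$ and $s'=\min(s,d)-1$. Form $s'$ disjoint blocks of size $B=\lfloor(d-1)/s'\rfloor$ among coordinates $2,\dots,d$. Let $\xi$ have one nonzero entry in each block, equal to $\pm1/\sqrt{s'}$, with uniform independent positions and signs. We have $s'\log(eB)\ge cK$.

We now choose $M_0$, independent of $\xi$, and a rank-one matrix $\Delta_\xi\succeq0$. Both are supported on the first $d$ coordinates and satisfy
$$(1-\delta)\Delta_\xi\preceq2\delta M_0.\tag{12}$$

If $\delta\ge\delta_*$, take $M_0=bI_d$ and $\Delta_\xi=(a-b)\xi\xi^T$. Then (12) is equivalent to $\delta\ge\delta_*$.

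If $\delta<\delta_*$, let $\psi=\psi(\delta)$, $D_1=a\cos^2\psi+b\sin^2\psi$ and $D_2=a+b-D_1$. Take
$$M_0=(1-\delta)\operatorname{diag}(D_1,D_2,\dots,D_2),\qquad\Delta_\xi=\delta\,vv^T,\qquad v=\sqrt{D_1}\,e_1+\sqrt{D_2}\,\xi .$$
The Cauchy–Schwarz inequality gives (12). By (6), $\delta\sqrt{D_1D_2}=(a-b)\sin\psi\cos\psi$. Hence $M_0+\Delta_\xi$ has eigenvalues $a$ and $b$ on the span of $e_1$ and $\xi$. Its other nonzero eigenvalues equal $(1-\delta)D_2$. This is at most $b$, since $\Delta_\xi\succeq0$ and $D_2\le D_1$.

In both cases $M_0+\Delta_\xi$ satisfies Assumption A, with
$$\theta_\xi=e_1\cos\psi_k+\xi\sin\psi_k .$$
By (12), the path $V_l(t)=\pi_lM_0+tc_l\Delta_\xi$ is admissible with $\sigma^2=1-a$. Its initial law $Q_0$ does not depend on $\xi$. Call its final law $Q_\xi$.

**Step 3: The score.** Give each node $p_0$ idle columns. Let $A_l$ be the average of $gg^T-I$ over the standardized columns of node $l$. By (11), we may take $A=(-1)^kA_0\cdots A_k$ in Lemma 6.1.

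The singular values of a $p_0\times n$ standard Gaussian matrix lie in $\sqrt{p_0}\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$. Hence $\|A_l\|$ has $L^q$ norm at most $C\sqrt{n/p}$ for $2\le q\le n$.

A centered Gaussian quadratic form with matrix $H$ has $L^q$ norm at most $C(\sqrt q\|H\|_F+q\|H\|)$. Apply this conditionally on $A$, and use the independence of the $A_l$. For $2\le q\le n$ we get
$$\|\Psi\|_{L^q}\le C\sqrt{q\,\mathcal I},\qquad \mathcal I=n(n/p)^{k+1}.$$
Similarly, $\mathbb E\|A\|_F^2\le C\mathcal I$.

**Step 4: Conclusion.** For every fixed unit vector $x$ and every $\epsilon\in(0,1)$,
$$\mathbb P\{|x^T\xi|>\epsilon\}\le2e^{-c_\epsilon K}.\tag{13}$$
To see this, note that Hoeffding's inequality for the signs gives the bound $2e^{-\epsilon^2s'/2}$. This suffices when $B$ is bounded by a constant depending on $\epsilon$.

For larger $B$, at most $4s'/\epsilon^2$ coordinates of $x$ exceed $\epsilon/(2\sqrt{s'})$ in magnitude. The event in (13) requires $\xi$ to hit at least $\epsilon^2s'/4$ of them. By Chernoff's bound, this has probability at most $(16e/(\epsilon^4B))^{\epsilon^2s'/4}$. This proves (13).

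By hypothesis, $\mathcal I=o(\min(K,n))$. Choose $q\to\infty$ with $\mathcal I=o(q)$ and $q=o(\min(K,n))$. For a unit estimator $\hat\theta$, let $\mathcal E_\xi=\{|\hat\theta^T\xi|>\epsilon\}$. Under $Q_0$ the data are independent of $\xi$. By (10), (13) and Jensen's inequality,
$$\mathbb E_\xi Q_\xi(\mathcal E_\xi)\le\mathbb E_\xi Q_\xi(\mathcal E_\xi)^{1/q}\le(2e^{-c_\epsilon K})^{1/q}+C\sqrt{\mathcal I/q}\to0 .$$
Outside $\mathcal E_\xi$ we have $|\hat\theta^T\theta_\xi|\le\cos\psi_k+\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 6.4. Proofs of the Corollaries

*Corollary 4.1.* For the upper bounds, use $\hat M/\hat\Sigma_1$, truncated to $[0,1]$. Apply (7) for part (i), and (8) with Lemma 5.1 for part (ii).

For the lower bound in (i), repeat Section 6.2 with $d=1$, $\nu=c_2/\sqrt n$ and $V_l(t)=(\pi_l+tc_l)a$. The values $R^2=a$ and $R^2=a(1+m_0)$ then give mixtures within total variation distance $1/2$.

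For the lower bound in (ii), repeat Section 6.3 with $d=1$, $M_0=a$ and $\Delta=2a\delta_k/(1-\delta_k)$. Now $\mathcal I\to0$, so the total variation distance tends to zero by (9). No number has relative error less than $\delta_k$ with respect to both $a$ and $a(1+\delta_k)/(1-\delta_k)$. ∎

*Corollary 4.2.* Fix $k$ so large that $\delta_k<\delta_*$ and $n(n/s_2)^{k+1}\to0$. Run the construction of Section 6.3 on $s_2$ coordinates of $Y$, with $d=2$ and $\xi=\pm e_2$, and append independent coordinates. By (9), both mixtures are within $o(1)$ of $Q_0$. Their leading directions differ by the fixed angle $2\psi_k>0$. ∎

## Appendix: Proofs of Technical Lemmas

For fixed $L$, a standard net argument bounds $\|D\|_{(Ls+s)}$ by a constant times the maximum of $|v^TDv|$ over $e^{CK}$ fixed vectors with $v^T\Sigma_1v=1$. It is therefore enough to bound one quadratic form and take a union bound.

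### A.1. Proof of Lemma 5.1

Bernstein's inequality gives the following fact. A centered average of order $n$ products of two jointly Gaussian variables, with standard deviations $\sigma_1$ and $\sigma_2$, is at most $C\sigma_1\sigma_2\sqrt{t/n}$ in magnitude with probability $1-2e^{-t}$, for $1\le t\le n$. This proves the bound for $\hat\Sigma_1$.

Let $x$ be a standard normal variable that is jointly Gaussian with $Y$. Decompose $Y$ into its regression on $x$ and an independent remainder. This shows that a batch average of $Yx$ has norm at most $C\sqrt{1+p/n}$, except with probability $Ce^{-n}$.

Put $v_0=\hat\Sigma_{21}^{(0)}v$ and $v_i=\hat\Sigma_2^{(i)}v_{i-1}$. Successive conditioning gives $\|v_i\|\le C(1+p/n)^{(i+1)/2}$. Now write
$$v^T(\hat N_j-N_j)v=v^T(\hat\Sigma_{12}^{(j)}-\Sigma_{12})v_{j-1}+\sum_{i=1}^{j-1}v^T\Sigma_{12}\Sigma_2^{j-1-i}(\hat\Sigma_2^{(i)}-\Sigma_2)v_{i-1}+v^T\Sigma_{12}\Sigma_2^{j-1}(\hat\Sigma_{21}^{(0)}-\Sigma_{21})v .$$
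Apply Bernstein's inequality to each term, conditionally on the earlier batches. Replace $t$ by $t+CK$ for the union bound. ∎

### A.2. Proof of Lemma 5.2

Rotate $Y$ so that $\Sigma_2=\operatorname{diag}(\mu_j)$. The columns of $\mathbf Y$ are then $\sqrt{\mu_j}\,g_j$, with $g_j$ independent standard Gaussian vectors. Let $x=\sum_j\beta_jg_j+\beta_0g_0$, where $g_0$ is a further such vector and $\beta_0^2+\sum_j\beta_j^2=1$. Fix $z\in\mathcal Z$, and write
$$R=R_z,\qquad m=\operatorname{tr}R/n,\qquad m_*=\mathbb Em,\qquad u_*=-1/m_* .$$

*Concentration.* We have $\|R\|\le1/\varepsilon_0$. Consider the convex set on which the matrix $(g_0,\dots,g_p)$ has norm at most $C\sqrt n$. Its complement has probability at most $e^{-n}$. On this set, $m$ and $x^TRx/n$ are $C/\sqrt n$-Lipschitz, and $\operatorname{Im}m\ge c$. Both variables have bounded second moments.

By Gaussian concentration, each is within $C\sqrt{t/n}$ of its mean with probability $1-Ce^{-t}$, for $1\le t\le n$. Moreover $\operatorname{Im}m_*\ge c$, $\operatorname{Im}u_*\ge c$ and $|1+\mu_jm_*|\ge c$.

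*The mean.* Put $h_j=g_j^TRx/n$. Gaussian integration by parts gives $\mathbb Eh_0=\beta_0m_*$ and, for $j\ge1$,
$$\mathbb E[(1+\mu_jm)h_j]=\beta_jm_*-\mu_j\,\mathbb E[g_j^TR^2x]/n^2 .$$
Multiply by $\beta_j/(1+\mu_jm_*)$ and sum over $j$. The last term contributes $O(1/n)$. Since $\mathbb E\sum_j|h_j|^2\le C$, replacing $m$ by $m_*$ costs $O(n^{-1/2})$. Thus
$$\mathbb E\,\frac{x^TRx}n=m_*\Big(1-\sum_{j\ge1}\frac{\beta_j^2\mu_j}{\mu_j-u_*}\Big)+O(n^{-1/2}).\tag{14}$$

For $x=\mathbf Xv$, the sum in (14) equals $v^T\Sigma_{12}(\Sigma_2-u_*)^{-1}\Sigma_{21}v$. Take $t=C(K+\log n)$ and a union bound over the net and over $\mathcal Z$. We obtain $|\hat u_z-u_*|\le C\nu_n$, and part (a) follows.

*The range of $\hat u_z$.* Apply (14) with $x=g_j$ to the identity $1+zm=n^{-2}\sum_j\mu_jg_j^TRg_j$. This gives
$$z=H(u_*)+O(n^{-1/2}),\qquad H(u)=u+\frac1n\sum_j\frac{\mu_ju}{u-\mu_j}.$$
Let $\Gamma(u)=n^{-1}\sum_j\mu_j^2/|u-\mu_j|^2$. Then $\operatorname{Im}H(u)=(1-\Gamma(u))\operatorname{Im}u$. In particular, $\Gamma(u_*)<1$ for large $n$.

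Let $u$ be as in (b). Then $|u-\mu_j|\ge W\sqrt{\gamma'}-(W-\mu_j)\ge\mu_j\sqrt{\gamma'}$, so $\Gamma(u)\le p/(n\gamma')\le1-c$. Thus $H(u)$ is bounded and has imaginary part at least $c\kappa$. If $\varepsilon_0$ is small, some $z\in\mathcal Z$ lies within $1/n$ of $H(u)$. For this $z$,
$$O(n^{-1/2})=H(u)-H(u_*)=(u-u_*)\Big(1-\frac1n\sum_j\frac{\mu_j^2}{(u-\mu_j)(u_*-\mu_j)}\Big).$$
By the Cauchy–Schwarz inequality, the last factor has modulus at least $1-\sqrt{\Gamma(u)\Gamma(u_*)}\ge c$. This proves (b). ∎

### A.3. Proof of Lemma 6.2

Write $A_i=g_ig_i^T-I$. Products over different index sets are orthogonal, so
$$\mathbb E\|U_j\|_F^2=\frac{1}{p_0(p_0-1)\cdots(p_0-j+1)}\sum_{\pi}\mathbb E\operatorname{tr}\big(A_1\cdots A_j(A_{\pi(1)}\cdots A_{\pi(j)})^T\big),$$
where $\pi$ runs over permutations of $\{1,\dots,j\}$.

We have $\mathbb E(A_i)_{xy}(A_i)_{x'y'}=\mathbb I\{x=x',y=y'\}+\mathbb I\{x=y',y=x'\}$. The sum therefore counts pairs of the following kind. The first member is a walk $(x_0,\dots,x_j)$ in $\{1,\dots,n\}$. The second is an ordering and orientation of its $j$ labelled edges that forms a trail from $x_0$ to $x_j$.

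Attach one extra half-edge at each end of the walk. A vertex $x$ that is visited $m_x$ times then has $2m_x$ half-edges. A trail is determined by the way it pairs the half-edges at each vertex. So there are at most $\prod_x(2m_x-1)!!$ trails for a given walk.

For independent standard normal $\zeta_x$, this product equals $\mathbb E\prod_{i=0}^j\zeta_{x_i}^2$. Summing over walks gives
$$\mathbb E\Big(\sum_{x=1}^n\zeta_x^2\Big)^{j+1}=n(n+2)\cdots(n+2j).\qquad∎$$
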